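# Rank-Constrained Image Reconstruction from Double Random Projection with Finite-Variance Masks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the reconstruction of an arbitrary fixed matrix from noiseless random projections of its columns and rows. The entries of the projection matrices are independent copies of any nonconstant random variable with finite variance, so they may be nonnegative, skewed or heavy-tailed. With probability $1-\delta$, our algorithm returns a matrix of rank at most $k$ whose squared Frobenius error is within a factor $1+\epsilon$ of optimal. It uses
$$O\Big(\big(k+\sqrt{\log(1/\delta)}\big)/\epsilon+\log(1/\delta)\Big)$$
projections, with a constant depending only on the distribution of the entries. The algorithm consists of matrix factorizations and one semidefinite program whose size does not grow with the image. For small $\epsilon$, $\delta\le1/4$ and large images, the first term is necessary for every nonadaptive choice of projections and every rank-$k$ reconstruction. The second is necessary when the distribution has an atom. With infinite variance, no guarantee independent of the image size is possible.

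**Index Terms**—random projection, low-rank approximation, single-pass reconstruction, asymmetric distributions, heavy tails, lower bounds.

## I. INTRODUCTION

The double random projection (DRP) problem is to recover an image $A\in\mathbb R^{m\times n}$ from
$$B_1=P_1^TA,\qquad B_2=AP_2,\tag{1}$$
where the masks $P_1\in\mathbb R^{m\times k_1}$ and $P_2\in\mathbb R^{n\times k_2}$ are known and are drawn independently of $A$. The benchmark is the rank-$k$ truncated singular-value decomposition (SVD), denoted $[A]_k$. We seek $\hat A_k$ such that, with probability at least $1-\delta$,
$$\operatorname{rank}\hat A_k\le k,\qquad \|A-\hat A_k\|_F^2\le(1+\epsilon)\|A-[A]_k\|_F^2.\tag{2}$$

Optical masks have nonnegative entries. For this reason, Zhang and Plemmons [1] studied (1) for independent and identically distributed (i.i.d.) entries with finite variance and arbitrary mean. Their reconstruction is $B_2(\hat V_k^TP_2)^\dagger\hat V_k^T$, where $\hat V_k$ holds the leading right singular vectors of $B_1$. Extending a bound in [2], their Theorem 7 states that a compressible image satisfies
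$$\|A-A\hat V_k\hat V_k^T\|_F^2\le\|A-[A]_k\|_F^2+2\epsilon\|[A]_k\|_F^2\tag{3}$$
with large probability. Their Theorem 2 gives the asymptotic mean error added by the second projection. The excess in (3) is proportional to the energy of the image, which can be far larger than the optimal error. Its proof also places a prior on the singular vectors, and Sec. III-A shows that (3) can fail for a fixed image.

In numerical linear algebra, the usual reconstruction from (1) is the generalized Nyström formula [3]–[5],
$$B_2(P_1^TAP_2)^\dagger B_1.\tag{4}$$
With sign masks [3] or Gaussian masks [4], it attains the error in (2) at fixed confidence from $O(k/\epsilon^2)$ projections, with an output of rank larger than $k$. Epperly and Webber [6] recently proved that the order $k/\epsilon^2$ is unavoidable for (4) in mean square. Boutsidis, Woodruff and Zhong [7] obtain (2) at fixed confidence from $O((m+n)k/\epsilon)+\mathrm{poly}(k/\epsilon)$ numbers. They use specially chosen masks and additional, wider sketches of the form $P^TAP'$, which (1) does not supply.

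For more general distributions, Saibaba and Międlar [8] analyze the two-pass randomized SVD. Under a second-moment hypothesis, their sample size is polynomial in $1/\delta$. Diouane et al. [9] allow Gaussian masks with nonzero mean in the two-pass setting. Camaño et al. [10] bound the error of (4) for a broad class of isotropic masks, within a constant factor and with fixed probability.

We prove that, for every nonconstant distribution with finite variance and every fixed image, (2) can be achieved from (1) alone with
$$k_1+k_2=O\left(\frac{k+\sqrt{\log(1/\delta)}}{\epsilon}+\log\frac1\delta\right).\tag{5}$$
Compared with [1], the error is relative, the bound is nonasymptotic, and neither compressibility nor a prior is needed. Compared with [3]–[6], the dependence on $1/\epsilon$ is linear, and the masks need only two moments. We also prove that (5) has the optimal order in all three parameters for each such distribution with an atom, provided that $\epsilon$ is small, $\delta\le1/4$ and the image is large. This covers binary apertures. To our knowledge, the matching bounds of order $\sqrt{\log(1/\delta)}/\epsilon$ are new even for Gaussian masks.

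Sec. II gives the algorithm and its analysis. Sec. III gives examples that establish the lower bounds and the necessity of finite variance, and Sec. IV discusses limitations. The longer proofs are in the appendices.

## II. METHOD

We write $\sigma_i(M)$ for the singular values of $M$, padded with zeros, and $\langle W,M\rangle=\operatorname{tr}(W^TM)$. We also set
$$\tau_k(M)=\|M-[M]_k\|_F,\qquad \|M\|_{(k)}=\|[M]_k\|_F=\max_{\operatorname{rank}W\le k,\ \|W\|_F=1}\langle W,M\rangle .$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

### A. Reweighted Double Random Projection Algorithm

Let all entries of $P_1$ and $P_2$ be independent copies of $\xi$, where $0<\operatorname{var}\xi<\infty$. For an independent copy $\xi'$, define
$$\zeta=\frac{\xi-\xi'}{\sqrt{2\operatorname{var}\xi}},\qquad \kappa=\mathbb E|\zeta|\in(0,1],\qquad b=\frac{32}{\kappa}.$$
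For example, $\kappa=1/\sqrt2$ for fair $\{0,1\}$ entries, and $\kappa=\sqrt{2/3}$ for uniform entries on $[0,1]$. The algorithm uses the distribution only through $\operatorname{var}\xi$ and $\kappa$.

Take $k_1=2s$ and $k_2=4s$. Subtracting columns in pairs and rescaling gives independent matrices $G_1\in\mathbb R^{m\times s}$ and $G_2,G_3\in\mathbb R^{n\times s}$ with i.i.d. entries distributed as $\zeta$. The same operations on (1) give $G_1^TA$, $AG_2$ and $AG_3$, so the physical masks are unchanged.

For a vector $g$ with i.i.d. $\zeta$ entries, let $z$ be its *sign vector*, with zeros replaced by independent fair signs. Since $\zeta$ is symmetric, $z$ is uniform on the discrete cube and independent of the magnitudes $|g_a|$. In particular, $\mathbb E\,gz^T=\kappa I$.

**Algorithm 1:** Reweighted DRP reconstruction

**Input:** the masks, the data (1), a rank $k$, and a confidence parameter $L>0$.

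**Output:** a matrix $\hat A_k$ of rank at most $k$.

1. Set $Y_1=G_1^TA/\sqrt s$, $Y_2=AG_2/\sqrt s$ and $Y_0=G_1^TAG_2/s$. Form the *pilot image*
$$\tilde A=Y_2Y_0^T(Y_0Y_0^T+\hat\lambda I)^\dagger Y_1,\qquad \hat\lambda=\max\{0,\lambda_{\max}(b^{-2}Y_1Y_1^T-Y_0Y_0^T)\}.$$

2. Let $j$ be the larger of $k$ and the number of singular values of $\tilde A$ exceeding $\sigma_{k+1}(\tilde A)/2$. Let $U$ and $V$ hold the leading $j$ left and right singular vectors of $\tilde A$, and put $K=j+L$.

3. If $18K>s$, set $\hat M=0$. Otherwise, let $g_i$ be the columns of $G_3$, with sign vectors $z_i$, and put $x_i=U^T(A-\tilde A)g_i$ and $y_i=V^Tz_i$. Solve, to within a factor of two,
$$\min\Big\|\sum_iw_ix_ix_i^T\Big\|_2\quad\text{subject to}\quad w\in[0,1]^s,\quad\sum_i(1-w_i)\le9K,\tag{6}$$
and set $\hat M=\sum_iw_ix_iy_i^T\big/\big(\kappa\sum_iw_i\big)$.

4. Return $\hat A_k=U[\hat T]_kV^T$, where $\hat T=U^T\tilde AV+\hat M$.

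In factored form, the cost is $O((m+n)s^2+s^3)$ plus the semidefinite program (6), which has $s$ weights and a $j\times j$ matrix constraint.

Several ingredients have precedents. The core of (4) is regularized for numerical stability in [5]. Decoding a nonnegative aperture with a sign pattern goes back to [11]. Correcting a low-rank approximation by sampling its residual is the principle of Hutch++ [12]. Weights of the form (6) are standard in robust mean estimation [13], [14].

**Theorem 1.** *Let $0<\operatorname{var}\xi<\infty$, $1\le k\le\min(m,n)$ and $\epsilon,\delta\in(0,1)$. Put $L=\log(6/\delta)$, and suppose that*
$$s\ge C\kappa^{-6}\left(\frac{k+\sqrt L}{\epsilon}+L\right).\tag{7}$$
*Then, for each fixed $A\in\mathbb R^{m\times n}$, Algorithm 1 satisfies (2) with probability at least $1-\delta$.*

The next three subsections treat the pilot, the correction and the truncation. We repeatedly use a form of Chernoff's bound. If $\chi_1,\dots,\chi_s\in[0,1]$ each have conditional mean at most $\mu/s$ given the past, then $\mathbb E\exp(\sum_i\chi_i)\le e^{(e-1)\mu}$, and hence
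$$\Pr\Big(\sum_i\chi_i>3\mu\Big)\le e^{-\mu}.\tag{8}$$

### B. Approximation Error of the Pilot

A heavy-tailed mask may stretch some vectors greatly, but it is unlikely to shrink the important ones. The following lemma is an application of the small-ball method of Koltchinskii and Mendelson [15], and is proved in Appendix A. In both lemmas, $G\in\mathbb R^{d\times s}$ has i.i.d. $\zeta$ entries and columns $g_i$.

**Lemma 1.** *Fix a matrix $M$ with $d$ rows and an integer $1\le r\le s/b^2$. With probability at least $1-e^{-\kappa^4s/128}$, every vector $v$ satisfies*
$$\|Mv\|_2^2\le\frac{b^2}{s}\Big(\|G^TMv\|_2^2+\tau_r(M)^2\|v\|_2^2\Big).\tag{9}$$

**Lemma 2.** *Fix a matrix $N$ with $d$ columns and an integer $t\ge1$. With probability at least $1-e^{-t/3}$, we have $\tau_t(NG)^2\le3s\|N\|_F^2$.*

*Proof.* Assume $N\ne0$, and put $\chi_i=\min\{1,\,t\|Ng_i\|_2^2/(3s\|N\|_F^2)\}$. By (8), $\sum_i\chi_i\le t$ with the stated probability. Then at most $t$ columns have $\chi_i=1$, and the other columns of $NG$ have total squared norm at most $3s\|N\|_F^2$. ∎

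These two facts control the pilot without any bound on the largest singular value of a sketch.

**Theorem 2.** *If $s\ge2b^2k$, then for each fixed $A$, with probability at least $1-4e^{-c\kappa^4s}$,*
$$\|A-\tilde A\|_2\le4b^2\,\tau_k(A)/\sqrt s.\tag{10}$$

*Proof.* Put $\tau=\tau_k(A)$, $N=A-[A]_k$, $r=\lfloor s/b^2\rfloor$ and $t=r-k$. Then $t\ge r/2\ge s/(4b^2)$. Apply Lemma 2 to $N^TG_1$ and to $NG_2$. The contribution of $[A]_k$ to $Y_1$, and to the concatenation $(A\ \ Y_2)$, has rank at most $k$. Hence, except with probability $2e^{-t/3}$,
$$\tau_r(Y_1)^2\le3\tau^2,\qquad\tau_r\big((A\ \ Y_2)\big)^2\le4\tau^2.$$

Condition on $G_1$, and apply Lemma 1 to $M=Y_1^T$ and $G_2$. It gives $Y_1Y_1^T\preceq b^2(Y_0Y_0^T+3\tau^2I/s)$, so $\hat\lambda\le3\tau^2/s$.

Let $H=Y_0Y_0^T+\hat\lambda I$. By the definition of $\hat\lambda$, we have $Y_1Y_1^T\preceq b^2H$. Thus $Y_1=H^{1/2}R$ for some $R$ with $\|R\|_2\le b$. The matrix $X=Y_0^TH^\dagger Y_1$ satisfies
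$$X=Y_0^T(H^{1/2})^\dagger R,\qquad Y_1-Y_0X=\hat\lambda(H^{1/2})^\dagger R.$$
Consequently, $\|X\|_2\le b$ and $\|Y_1-Y_0X\|_2^2\le b^2\hat\lambda$.

Now condition on $G_2$ instead, and apply Lemma 1 to $M=(A\ \ Y_2)$ and $G_1$. Since (9) holds for all vectors simultaneously, we may use it for $(v,-Xv)$, where $v$ is any unit vector. As $\tilde A=Y_2X$,
$$\|(A-\tilde A)v\|_2^2\le b^2\Big(b^2\hat\lambda+\frac{4\tau^2}{s}(1+b^2)\Big)\le\frac{11b^4\tau^2}{s}.$$
A union bound over the four events completes the proof. ∎

### C. Correction of the Core without Tail Assumptions

Step 3 estimates $U^T(A-\tilde A)V$. We first show that (6) has a good feasible point. The proof, in Appendix B, uses the barrier method of [16], [17] with the potential of [18].

**Lemma 3.** *Let $x_1,\dots,x_s\in\mathbb R^j$ be independent, with $\mathbb E\,x_ix_i^T\preceq I$, and let $K\ge j$. With probability at least $1-e^{-3K}$, one can delete at most $9K$ of the vectors so that the rest satisfy $\|\sum x_ix_i^T\|_2\le20s$.*

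The weights depend on the data, and $x_i$ and $y_i$ depend on each other. The next inequality handles both difficulties. It bounds an exponential moment even though $g$ has only two moments. The proof is in Appendix C.

**Lemma 4.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $g\in\mathbb R^n$ have i.i.d. $\zeta$ entries and sign vector $z$. For $F\in\mathbb R^{n\times n}$ with $\|F\|_F\le c_0$, put*
$$Z=z^TFg-\kappa\operatorname{tr}F-6\|Fg\|_2^2.$$
*Then $\mathbb E\exp(\max\{Z,-1\})\le\exp(C\|F\|_F^2)$.*

**Proposition 1.** *Condition on $G_1$ and $G_2$. Suppose that $\|A-\tilde A\|_2\le\Delta$ and $L\le s/36$. With probability at least $1-2e^{-L}$,*
$$\|\hat T-U^TAV\|_{(2k)}\le\frac{C\Delta}{\kappa}\sqrt{\frac{kj+L}{s}}.\tag{11}$$

*Proof.* Put $A_e=A-\tilde A$ and $N=\hat M-U^TA_eV=\hat T-U^TAV$. The case $\Delta=0$ is immediate, so rescale to $\Delta=1$.

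If $18K>s$, then $j>s/36$ and $\|N\|_{(2k)}\le\sqrt{2k}$, which implies (11).

Otherwise, $\sum_iw_i\ge s/2$. By Lemma 3, except with probability $e^{-3K}$,
$$\Big\|\sum_iw_ix_ix_i^T\Big\|_2\le40s.\tag{12}$$
Fix $W\in\mathbb R^{j\times j}$ with $\|W\|_F=1$. Put $\gamma=c_0\sqrt{K/s}$ and $F=\gamma VW^TU^TA_e$, so that $\|F\|_F\le\gamma\le c_0$. For the column $g_i$, the variable in Lemma 4 is
$$Z_i=\gamma\langle W,\,x_iy_i^T-\kappa U^TA_eV\rangle-6\gamma^2\|W^Tx_i\|_2^2.$$
Independence and Markov's inequality give $\sum_i\max\{Z_i,-1\}\le CK$, except with probability $e^{-23K}$. For every $w_i\in[0,1]$,
$$w_iZ_i\le\max\{Z_i,-1\}+(1-w_i).$$
Summing and using (12), we obtain
$$\gamma\kappa\Big(\sum_iw_i\Big)\langle W,N\rangle\le CK+9K+240\gamma^2s.$$
Therefore
$$\langle W,N\rangle\le C\kappa^{-1}\sqrt{K/s}.\tag{13}$$

Let $\ell=\lceil K/j\rceil$, so that $j\ell\le2K$. By [20, Lemma 3.1], the set of $j\times j$ matrices of rank at most $\ell$ and unit Frobenius norm contains a $1/4$-net of size at most $36^{(2j+1)\ell}\le e^{22K}$. Thus (13) holds throughout the net, except with a further probability $e^{-K}$. A difference of two matrices in this set has rank at most $2\ell$, so
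$$\|N\|_{(\ell)}\le\max_{W\in\text{net}}\langle W,N\rangle+\tfrac14\|N\|_{(2\ell)}.$$
Since $\|N\|_{(2\ell)}\le\sqrt2\|N\|_{(\ell)}$, it follows that $\|N\|_{(\ell)}^2\le CK/(\kappa^2s)$. Finally,
$$\|N\|_{(2k)}^2\le\max\{1,2k/\ell\}\,\|N\|_{(\ell)}^2\le\frac{C(K+2kj)}{\kappa^2s},$$
which is (11). ∎

**Remark 1.** A spectral-norm estimate alone would give $k(j+L)$ in (11). The intermediate rank $\ell$ is what separates $k$ from the confidence term in (5).

### D. Truncated Singular Value Decomposition from DRP

The remaining argument is deterministic. Its first part is a quadratic residual estimate of the kind studied by Mathias [21].

**Proposition 2.** *Suppose that $\|A-\tilde A\|_2\le\Delta$, and choose $j,U,V$ as in Step 2. Put*
$$\tau=\tau_k(A),\qquad\nu=\|\hat T-U^TAV\|_{(2k)},\qquad\rho^2=\sum_{i=k+1}^{3k}\sigma_i(A)^2.$$
*Then*
$$\|A-U[\hat T]_kV^T\|_F^2\le\tau^2+36k\Delta^2+4\nu(\rho+\nu),\tag{14}$$
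$$\rho\le\tau,\qquad j\rho^2\le36k(\tau^2+j\Delta^2).\tag{15}$$

*Proof.* Write $\sigma_i=\sigma_i(A)$ and $T=U^TAV$. In orthonormal bases extending $U$ and $V$,
$$A=\begin{pmatrix}T&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad\|A_{12}\|_2,\|A_{21}\|_2\le\Delta,\qquad\|A_{22}\|_2\le\frac{\sigma_{k+1}+3\Delta}2.$$
The last bound uses the choice of $j$ and Weyl's inequality.

We claim that $\sigma_i^2-\sigma_i(T)^2\le36\Delta^2$ for $i\le k$. This is clear if $\sigma_i\le6\Delta$. Otherwise, $\|A_{22}\|_2\le3\sigma_i/4$. Let $\mathcal H(M)=\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$. After a permutation, $\mathcal H(A)$ has diagonal blocks $\mathcal H(T)$ and $\mathcal H(A_{22})$, and an off-diagonal block of norm at most $\Delta$. In the semidefinite order it is therefore at most
$$\Big(\mathcal H(T)+\frac{5\Delta^2}{\sigma_i}I\Big)\oplus\Big(\mathcal H(A_{22})+\frac{\sigma_i}5I\Big).$$
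This matrix must have at least $i$ eigenvalues that are at least $\sigma_i$, and none comes from its second block. Hence $\sigma_i(T)\ge\sigma_i-5\Delta^2/\sigma_i>0$, and squaring proves the claim. Summing over $i\le k$ gives
$$\|A\|_F^2-\|T\|_{(k)}^2\le\tau^2+36k\Delta^2.\tag{16}$$

Next put $R=T-[T]_k$, $N=\hat T-T$ and $D=[\hat T]_k-[T]_k$. The optimality of $[\hat T]_k$ gives $\|D\|_F^2\le2\langle R+N,D\rangle$. We have $\operatorname{rank}D\le2k$, and $\|R\|_{(2k)}\le\rho$ because $\sigma_i(T)\le\sigma_i$. Thus $\|D\|_F\le2(\rho+\nu)$, and
$$\|T-[\hat T]_k\|_F^2-\|R\|_F^2=\|D\|_F^2-2\langle R,D\rangle\le2\langle N,D\rangle\le4\nu(\rho+\nu).\tag{17}$$
The left sides of (16) and (17) add up to the left side of (14).

For (15), the bound $\rho\le\tau$ is immediate, and it settles the case $j\le2k$. If $j>2k$, then $\sigma_j^2\le\tau^2/(j-k)\le2\tau^2/j$. Also,
$$\sigma_{k+1}\le\sigma_{k+1}(\tilde A)+\Delta\le2\sigma_j(\tilde A)+\Delta\le2\sigma_j+3\Delta.$$
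Hence $j\rho^2\le2kj\sigma_{k+1}^2\le2k(16\tau^2+18j\Delta^2)$. ∎

A larger core is harder to estimate, but (15) shows that its error then receives a smaller weight $\rho$. The two effects cancel.

*Proof of Theorem 1.* For a sufficiently large constant, (7) gives $s\ge2b^2k$, $L\le s/36$ and $c\kappa^4s\ge L$. Put $\tau=\tau_k(A)$ and $\Delta=4b^2\tau/\sqrt s$. Then (10) and (11) both hold with probability at least $1-6e^{-L}=1-\delta$.

Since $\operatorname{rank}\tilde A\le s$, we have $j\le s$. Also $\tau^2\le s\Delta^2$. From (11) and (15),
$$\nu^2\le\frac{Ck\Delta^2}{\kappa^2},\qquad\rho\nu\le\frac{C\Delta}{\kappa\sqrt s}\Big(\sqrt{kj\rho^2}+\tau\sqrt L\Big)\le\frac{C\Delta^2}{\kappa}\big(k+\sqrt L\big).$$
Substitution in (14) gives
$$\|A-\hat A_k\|_F^2\le\Big(1+C\kappa^{-6}\,\frac{k+\sqrt L}{s}\Big)\tau^2,$$
and (2) follows from (7). ∎

## III. TEST EXAMPLES AND LOWER BOUNDS

The examples in this section are analytical. A *$(k,\epsilon,\delta)$-scheme* consists of a joint distribution of masks and a measurable, possibly randomized, rule that maps $(P_1,P_2,B_1,B_2)$ to $\hat A_k$. It must satisfy (2) with probability at least $1-\delta$ for each $A\in\mathbb R^{m\times n}$. Its running time is unrestricted.

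### A. Test Example I: An Image with a Constant Component

We first show why the reconstruction of [1] has to be changed. Let
$$A=u_1v_1^T+\tfrac12u_2v_2^T$$
be an SVD with $u_2=\mathbf 1/\sqrt m$. This image is compressible in the sense of [1]. Take $k=1$ and $\mathbb E\xi\ne0$. Both $P_1^Tu_1$ and $P_1^Tu_2-\sqrt m\,(\mathbb E\xi)\mathbf 1$ have mean squared norm $k_1\operatorname{var}\xi$. Hence $\|P_1^Tu_1\|_2/\|P_1^Tu_2\|_2\to0$ in probability as $m\to\infty$, whatever $k_1$ is.

The leading right singular vector of $B_1$ therefore approaches $\pm v_2$, and the left side of (3) tends to $1$. The right side is $1/4+2\epsilon$, so (3) fails for these images when $\epsilon<3/8$.

### B. Test Example II: Images with Identical Projections

The next bound allows arbitrary masks, including deterministic or dependent ones. Its confidence term comes from images whose $k$th and $(k+1)$st singular values are nearly equal. A perturbation invisible to both sensors can then change which component should be kept.

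**Theorem 3.** *There is an absolute $c>0$ such that, if $0<\epsilon\le c$, $0<\delta\le1/4$ and $1\le k\le c\min(m,n)$, every $(k,\epsilon,\delta)$-scheme has*
$$k_1+k_2\ge c\,\min\left\{m,\ n,\ \frac{k+\sqrt{\log(1/\delta)}}{\epsilon}\right\}.$$

The proof is in Appendix D.

**Proposition 3.** *Suppose that the mask entries are i.i.d., with an atom of mass $\pi\in(0,1)$. If $m,n\ge2$ and $\delta\le1/4$, every $(k,\epsilon,\delta)$-scheme has*
$$k_1+k_2\ge\frac{\log(1/\delta)}{4\log(1/\pi)}.$$

*Proof.* With probability at least $\pi^{2(k_1+k_2)}$, the first two rows of each mask coincide. The two images $\pm(e_1-e_2)(e_1-e_2)^T$ then both give zero data, while (2) requires each to be recovered exactly. Hence $\pi^{2(k_1+k_2)}\le2\delta\le\sqrt\delta$. ∎

**Corollary 1.** *Fix a nonconstant distribution with finite variance and an atom. Let $\epsilon\le c$, $\delta\le1/4$ and $\min(m,n)\ge(k+\sqrt{\log(1/\delta)})/\epsilon$. Among $(k,\epsilon,\delta)$-schemes with i.i.d. masks from this distribution, the least value of $k_1+k_2$ is*
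$$\Theta\left(\frac{k+\sqrt{\log(1/\delta)}}{\epsilon}+\log\frac1\delta\right),$$
*with constants depending only on the distribution. The atom is unnecessary if $\log(1/\delta)\le\epsilon^{-2}$.*

*Proof.* Combine Theorems 1 and 3 with Proposition 3. When $\log(1/\delta)\le\epsilon^{-2}$, the first term dominates the second. ∎

### C. Test Example III: Masks with Infinite Variance

Under infinite variance, a faint background spread over many columns can hide one bright column. This shows that the moment assumption in Theorem 1 cannot be weakened.

**Theorem 4.** *Suppose that $\mathbb E\xi^2=\infty$. Fix any $k,k_1,k_2\ge1$, $m>k_1$, $\epsilon>0$ and $\delta<1$. For all sufficiently large $n$, there is no $(k,\epsilon,\delta)$-scheme whose mask entries are independent copies of $\xi$.*

The proof is in Appendix E.

## IV. CONCLUSIONS

For nonconstant i.i.d. masks, finite variance is necessary and sufficient for relative-error rank-$k$ reconstruction from a number of projections independent of the image size. The number in (5) suffices, and its order is optimal under the conditions of Corollary 1.

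The analysis assumes exact measurements, and we report no numerical experiments. The constants and the power of $\kappa$ have not been optimized. Unlike the method of [1], the algorithm solves a small convex program. For distributions without atoms, we do not determine whether the additive term $\log(1/\delta)$ is necessary when it dominates (5).

## APPENDIX A: PROOF OF LEMMA 1

Put $\alpha=\kappa/2$, so that $b=16/\alpha$. For a unit vector $x$, Jensen's inequality over the magnitudes of $g$, followed by Khintchine's inequality, gives $\mathbb E|g^Tx|\ge\kappa\,\mathbb E|z^Tx|\ge\alpha$. The function $\phi(t)=\min\{|t|,1/\alpha\}$ satisfies $\phi(t)\ge|t|-\alpha t^2/4$. Hence $\mathbb E\phi(g^Tx)\ge3\alpha/4$.

Let
$$\mathcal S=\{Mv:\ \|Mv\|_2=1,\ b\,\tau_r(M)\|v\|_2\le\sqrt s\}.$$
By homogeneity, it suffices to prove $\|G^Tx\|_2\ge\sqrt s/b$ on $\mathcal S$, since the second term of (9) covers all other vectors. Assume that $\mathcal S$ is nonempty, and put
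$$\Phi=\sup_{x\in\mathcal S}\Big(\mathbb E\phi(g^Tx)-\frac1s\sum_i\phi(g_i^Tx)\Big).$$
Symmetrization and contraction for the 1-Lipschitz function $\phi$ [22, Ch. 11] give
$$\mathbb E\Phi\le\frac2s\,\mathbb E\sup_{x\in\mathcal S}\bar g^Tx.$$
Here $\bar g$ is the sum of the $g_i$ with independent fair signs, and has covariance $sI$.

Let $\Pi$ project onto the range of $[M]_r$. For $x=Mv\in\mathcal S$,
$$\bar g^Tx\le\|\Pi\bar g\|_2+\frac{\sqrt s}{b\,\tau_r(M)}\|(M-[M]_r)^T\bar g\|_2,$$
where the last term is omitted if $\tau_r(M)=0$. The right side has expectation at most $\sqrt{sr}+s/b\le2s/b$. Thus $\mathbb E\Phi\le\alpha/4$.

Changing one column changes $\Phi$ by at most $1/(\alpha s)$. The bounded differences inequality [22, Ch. 6] gives $\Pr(\Phi>\alpha/2)\le e^{-\alpha^4s/8}=e^{-\kappa^4s/128}$. Outside this event, every $x\in\mathcal S$ satisfies
$$\frac{\|G^Tx\|_2}{\sqrt s}\ge\frac1s\sum_i\phi(g_i^Tx)\ge\frac\alpha4\ge\frac1b.\qquad∎$$

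## APPENDIX B: PROOF OF LEMMA 3

For positive semidefinite $S\in\mathbb R^{j\times j}$, define
$$\Psi(S)=\min_{u>\|S\|_2}\big\{u+\beta\operatorname{tr}(uI-S)^{-1}\big\},\qquad\beta=s^2/j.$$
Then $\Psi(0)=2s$ and $\Psi(S)\ge\|S\|_2$. At the minimizing $u$, the matrix $R=(uI-S)^{-1}$ satisfies $\beta\operatorname{tr}R^2=1$. By Cauchy–Schwarz, $\operatorname{tr}R\le j/s$.

Process the vectors in order, and let $S$ be the sum of the outer products retained so far. Retain $x_i$ exactly when
$$\chi_i=\min\Big\{1,\ 2x_i^TRx_i+\frac Ks\,\beta x_i^TR^2x_i\Big\}$$
is less than one. Each $\chi_i$ has conditional mean at most $3K/s$. By (8), $\sum_i\chi_i\le9K$ with probability at least $1-e^{-3K}$. In that case, at most $9K$ vectors are deleted.

A retained vector has $x_i^TRx_i<1/2$, so $uI-S-x_ix_i^T$ is positive definite. Using the same $u$ and the Sherman–Morrison formula,
$$\Psi(S+x_ix_i^T)-\Psi(S)\le\frac{\beta x_i^TR^2x_i}{1-x_i^TRx_i}\le\frac{2s}K\chi_i.$$
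The final potential is therefore at most $2s+18s$. ∎

## APPENDIX C: PROOF OF LEMMA 4

We use the moment form of the Hanson–Wright inequality [19, proof of Theorem 1.1]. There are absolute constants $c_1,C_1>0$ such that a uniform sign vector satisfies
$$\mathbb E\exp(z^TQz-\operatorname{tr}Q)\le\exp(C_1\|Q\|_F^2)\qquad\text{if }\|Q\|_F\le c_1.\tag{18}$$
Fix an absolute $\theta\in(0,1]$ with $28\sqrt\theta\le c_1$, and take $c_0^2=\theta/(2e^9)$. Write $\eta=\|F\|_F^2$, and let $f_a$ be the columns of $F$. The variables $\omega_a=g_a^2\|f_a\|_2^2$ are independent, with total mean $\eta$.

*Step 1: Remove the large coordinates.* Let $J$ be a set of least cardinality such that $\sum_{a\notin J}\omega_a\le\theta$, with ties broken by a fixed rule. It depends only on the magnitudes of $g$.

Suppose that $|J|\ge t$, where $t\ge1$ is an integer. Either at least $t$ of the $\omega_a$ exceed $\theta/t$, or, by minimality of $J$, those not exceeding $\theta/t$ have sum greater than $\theta$. In both cases,
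$$\sum_a\min\{1,t\omega_a/\theta\}\ge t.$$
The summands are independent, lie in $[0,1]$, and have total mean at most $t\eta/\theta$. Chernoff's bound gives $\Pr(|J|\ge t)\le(e\eta/\theta)^t$. Therefore
$$\mathbb Ee^{8|J|}\le1+\sum_{t\ge1}(e^9\eta/\theta)^t\le1+C\eta.\tag{19}$$

*Step 2: Split $Z$.* Let $\Gamma$ have columns $|g_a|f_a$ for $a\notin J$, and zero columns for $a\in J$. Put $h=\sum_{a\in J}g_af_a$. Then
$$Fg=\Gamma z+h,\qquad\|\Gamma\|_F^2\le\theta,\qquad\mathbb E\|\Gamma\|_F^2\le\eta.$$
Let $t_a$ be $F_{aa}|g_a|$ clipped to $[-1,1]$. No clipping occurs outside $J$, so $\operatorname{tr}\Gamma\le\sum_at_a+|J|$. We also have
$$\sum_{a\in J}z_ah_a\le|J|+\|h\|_2^2,\qquad3\|h\|_2^2\le6\|Fg\|_2^2+6\|\Gamma z\|_2^2.$$
These three inequalities give $Z\le S_1+S_2+S_3+S_4$, where
$$\begin{aligned}S_1&=z^T\Gamma z-\operatorname{tr}\Gamma+6\|\Gamma z\|_2^2,&S_2&=\sum_{a\notin J}z_ah_a-2\|h\|_2^2,\\S_3&=\sum_a(t_a-\kappa F_{aa}),&S_4&=2|J|.\end{aligned}$$
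By convexity, $\mathbb Ee^Z\le\frac14\sum_i\mathbb Ee^{4S_i}$.

*Step 3: Bound the four terms.* For $S_1$, condition on the magnitudes and put $Q=4\Gamma+24\Gamma^T\Gamma$. Then $\|Q\|_F\le28\|\Gamma\|_F\le c_1$, and
$$4S_1=z^TQz-\operatorname{tr}Q+24\|\Gamma\|_F^2.$$
By (18), $\mathbb Ee^{4S_1}\le\mathbb E\exp(C\|\Gamma\|_F^2)$. This is at most $1+C\eta$, because $\|\Gamma\|_F\le1$.

For $S_2$, condition also on the signs in $J$, which fixes $h$. The bound $\cosh x\le e^{x^2/2}$ gives $\mathbb Ee^{4S_2}\le1$.

For $S_3$, the $t_a$ are independent, with $|t_a|\le1$ and $\mathbb Et_a^2\le F_{aa}^2$. Clipping changes a number $x$ by at most $x^2$, so $|\mathbb Et_a-\kappa F_{aa}|\le F_{aa}^2$. Since $e^{4x}\le1+4x+e^4x^2$ on $[-1,1]$, we get $\mathbb Ee^{4S_3}\le e^{C\eta}\le1+C\eta$.

The term $S_4$ is covered by (19). Hence $\mathbb Ee^Z\le1+C\eta$.

*Step 4: Bound the lower tail.* In the expansion
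$$z^TFg=\sum_aF_{aa}|g_a|+\sum_{a<a'}z_az_{a'}\big(F_{aa'}|g_{a'}|+F_{a'a}|g_a|\big),$$
all summands are uncorrelated. Thus $z^TFg$ has mean $\kappa\operatorname{tr}F$ and variance at most $2\eta$. Since $\mathbb E\|Fg\|_2^2=\eta$,
$$\Pr(Z<-1)\le\Pr\big(|z^TFg-\kappa\operatorname{tr}F|>\tfrac12\big)+\Pr\big(6\|Fg\|_2^2>\tfrac12\big)\le20\eta.$$
Finally, $\mathbb Ee^{\max\{Z,-1\}}\le\mathbb Ee^Z+\Pr(Z<-1)\le e^{C\eta}$. ∎

## APPENDIX D: PROOF OF THEOREM 3

We use a two-point argument. For matrices $A$ and $H$, define
$$\begin{aligned}\mathcal G(A,H)&=\tau_k(A)^2+\|H\|_F^2-\tfrac12\sum_\pm\tau_k(A\pm H)^2\\&=\tfrac12\sum_\pm\|A\pm H\|_{(k)}^2-\|A\|_{(k)}^2.\end{aligned}$$
If $\operatorname{rank}\hat A_k\le k$, the parallelogram identity gives
$$\tfrac12\sum_\pm\|A\pm H-\hat A_k\|_F^2\ge\tau_k(A)^2+\|H\|_F^2.$$
Thus a single output can satisfy (2) for both $A\pm H$ only if
$$\mathcal G(A,H)\le\epsilon\max_\pm\tau_k(A\pm H)^2.\tag{20}$$

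Put $q=k_1+k_2$ and $d=10^4(q+k)$. If $d+k>\min(m,n)$, the theorem follows from $k\le c\min(m,n)$ for small $c$. Assume otherwise. The images below are padded with zeros to size $m\times n$.

Restrict the columns of both masks to their first $d$ coordinates. Let $\Pi$ project onto their joint span in $\mathbb R^d$, and put $Q=I-\Pi$. Every matrix of the form $QMQ$ is invisible to both sensors. Since $\operatorname{tr}\Pi\le q$, we may relabel the $d$ coordinates deterministically so that
$$\mathbb E\sum_{a\le t}\Pi_{aa}\le tq/d\qquad(1\le t\le d).\tag{21}$$
Let $\Xi\in\mathbb R^{d\times d}$ have i.i.d. $\mathcal N(0,d^{-2})$ entries, independent of the scheme. When comparing two images, we use the same masks and the same internal randomness.

*Step 1: The rank term.* Let $D$ project onto the first $k$ coordinates, and put $H=Q\Xi Q$ and $X=\Xi-H$. The images $\mu D+X\pm H$ give identical data. Given the masks, $X-H$ is an orthogonal reflection of $X+H=\Xi$. Each of the two images is therefore independent of the masks, and the scheme fails on each with probability at most $\delta$.

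Suppose that $\sum_{a\le k}\Pi_{aa}\le k/2$. Given the masks, $\|DH\|_F^2$ then has mean $\|DQ\|_F^2\operatorname{tr}(Q)/d^2\ge k/(4d)$ and variance at most $2k/d^3$. By (21) and the inequalities of Markov and Chebyshev, the event
$$\|DH\|_F^2\ge k/(8d),\qquad\|\Xi\|_F^2\le10\tag{22}$$
has probability at least $1-2q/d-128/d-1/10\ge3/4$.

For fixed $M$, block elimination reduces $\mu D+M$ to
$$(\mu I+M_{11})\oplus\big(M_{22}-M_{21}(\mu I+M_{11})^{-1}M_{12}\big),$$
using left and right factors that tend to the identity as $\mu\to\infty$. Hence $\tau_k(\mu D+M)\to\|M_{22}\|_F$. On (22), it follows that
$$\lim_{\mu\to\infty}\mathcal G(\mu D+X,H)=\|H\|_F^2-\|H_{22}\|_F^2\ge k/(8d),$$
while $\tau_k(\mu D+X\pm H)^2\le10$. If $10\epsilon<k/(8d)$, then (20) fails on (22) for all large $\mu$. Fatou's lemma would give $3/4\le2\delta$, a contradiction. Therefore
$$\epsilon d\ge k/80.\tag{23}$$

*Step 2: The confidence term.* Put
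$$M=e_1e_1^T+e_2e_2^T+\Xi,\qquad W=Q(e_1e_1^T-e_2e_2^T)Q,$$
and $A(t)=(M+tW)\oplus10I_{k-1}$. The data do not depend on $t$. Let $\Xi_0$ be the leading $2\times2$ block of $\Xi$. By (21), Markov's inequality and the standard Gaussian bound $\mathbb E\|\Xi\|_2\le2/\sqrt d$, the event
$$\Pi_{11}+\Pi_{22}\le\tfrac14,\quad\|\Xi\|_F^2\le10,\quad\|\Xi\|_2\le\frac{20}{\sqrt d},\quad\|\Xi_0\|_F\le\frac{10}d$$
has probability at least $1-8q/d-0.24\ge3/4$.

On this event, $W_{11}=Q_{11}^2-Q_{12}^2\ge9/16-1/64>1/2$, and similarly $W_{22}<-1/2$. For $0<t\le1$, we obtain
$$\|M\pm tW\|_2\ge1+\frac t2-\frac{10}d,\qquad\|M\pm tW\|_F<6.$$
Bounding the four blocks of $M$ separately gives $\|M\|_2^2\le(1+10/d)^2+1200/d$. Thus, for an absolute $C_2$,
$$\mathcal G\big(A(0),tW\oplus0\big)\ge t-C_2/d,\qquad\tau_k(A(\pm t))^2\le36.$$
Choose $t=(80C_2+37)\epsilon$, which is at most one when $c$ is small. By (23), condition (20) fails. With probability at least $3/4$, the scheme therefore fails on one of $A(\pm t)$.

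The image $A(0)$ is independent of the masks, so its failure probability is at most $\delta$. Given the masks, the likelihood ratio of $\Xi\pm tW$ with respect to $\Xi$ has second moment $\exp(d^2t^2\|W\|_F^2)\le\exp(2d^2t^2)$. Cauchy–Schwarz yields
$$3/4\le2\sqrt\delta\,e^{d^2t^2}.$$
Hence $\log(1/\delta)\le2d^2t^2+2$. Together with (23), this gives
$$k+\sqrt{\log(1/\delta)}\le C\epsilon(q+k).$$
Taking $c\le1/(2C)$ proves the theorem. ∎

## APPENDIX E: PROOF OF THEOREM 4

Let $p_i\in\mathbb R^{k_2}$ be the rows of $P_2$, and put $\Sigma_n=\frac1{n-1}\sum_{i=2}^np_ip_i^T$. We first show that $\lambda_{\min}(\Sigma_n)\to\infty$ almost surely.

For each unit vector $v$, we have $\mathbb E(v^Tp_1)^2=\infty$, as one sees by conditioning on all coordinates except one with a nonzero coefficient. Fix $R>0$. The open sets
$$\big\{v:\ \mathbb E\big[(v^Tp_1)^2\mathbf 1_{\{\|p_1\|_2\le t\}}\big]>R\big\}$$
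increase with $t$ and cover the unit sphere. By compactness, one of them covers it. The strong law for the corresponding truncated outer products gives $\liminf\lambda_{\min}(\Sigma_n)\ge R$. As $R$ is arbitrary, the claim follows.

Fix $\eta>0$. Independently of the masks, draw $A$ with independent columns. The first is $\mathcal N(0,I_m)$, and the others are $\mathcal N(0,\eta^2I_m/(n-1))$. Then $\mathbb E\tau_k(A)^2\le m\eta^2$, so $\Pr(\tau_k(A)^2>\eta)\le m\eta$.

Since $m>k_1$, we may choose a unit vector $u$, depending only on $P_1$, with $P_1^Tu=0$. Given the masks, $a=A^Tu$ is independent of $(I-uu^T)A$. Reveal the latter matrix to the reconstruction rule. The only remaining information in (1) is
$$P_2^Ta=a_1p_1+\sum_{i\ge2}a_ip_i.$$
Here $a_1\sim\mathcal N(0,1)$, and the sum is an independent $\mathcal N(0,\eta^2\Sigma_n)$ vector. When $\Sigma_n$ is invertible, the conditional distribution of $a_1$ given all this information is Gaussian, with variance
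$$\big(1+\eta^{-2}p_1^T\Sigma_n^{-1}p_1\big)^{-1}.$$
This variance tends to one almost surely.

If (2) holds and $\tau_k(A)^2\le\eta$, then $|a_1-u^T\hat A_ke_1|\le\sqrt{(1+\epsilon)\eta}$. Bounding the Gaussian density gives
$$\limsup_{n\to\infty}\Pr\big(\text{(2) holds}\big)\le m\eta+\sqrt{(1+\epsilon)\eta},$$
uniformly over reconstruction rules. For small $\eta$, the right side is less than $1-\delta$. A $(k,\epsilon,\delta)$-scheme would succeed on this random image with probability at least $1-\delta$, so none exists for large $n$. ∎
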